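\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}

\title{Superharmonic priors and uniform coverage of uninflated credible bounds in a normal mean model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverage guarantees for adaptive posteriors in high dimensions usually exclude some true parameter values, and usually inflate the credible set. This paper shows that, for linear functionals of a normal mean, a classical condition on the prior can replace both devices. For every superharmonic prior and every mean vector of large dimension, the ordinary level $1-\gamma$ credible bound in a uniformly random direction fails with probability at most $C\gamma^\kappa$. Here $\kappa<1/4$ is arbitrary and $C$ depends on $\kappa$ alone. A polynomial loss in level is unavoidable: the worst-case failure probability is asymptotically at least $(2/\pi)\arcsin\sqrt\gamma$. For credible balls inflated by a large constant, the exponent $1/2$ is sharp. The class contains priors that adapt to sparsity, and the proofs need no prior mass, entropy or signal strength conditions.
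\end{abstract}

\section{Introduction}

Suppose we observe
\[ Y\sim\nm_n(\theta^\star,I), \]
where $n$ is large and $\theta^\star\in\RR^n$ is unknown. A Bayesian who wants an upper bound for a linear functional $x^\top\theta$ reports a posterior quantile, $t_\gamma(x)$, of level $1-\gamma$. Under a flat prior this is an exact confidence bound. Under a prior that adapts to structure, such as sparsity, it can fail however small $\gamma$ is.

Martin and Ning (2020) studied these quantile bounds for an empirical prior. They obtained nominal coverage for general $x$ when every non-zero mean exceeds a multiple of $\sqrt{\log n}$; see also Martin (2021). Results for adaptive credible balls likewise restrict $\theta^\star$, through polished tail or excessive bias conditions, and they also multiply the radius by a blow-up factor (Szab\'o et al., 2015; van der Pas et al., 2017; Belitser and Nurushev, 2020; Castillo and Szab\'o, 2020; Ohn, 2026). Such restrictions are forced only if the radius is to fall below $n^{1/4}$ (Li, 1989). Above that level, honest balls can be built with a separately estimated radius (Robins and van der Vaart, 2006; Belitser and Nurushev, 2020). This leaves a basic question: for which priors can the posterior's own quantiles be trusted at \emph{every} $\theta^\star$?

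We show that superharmonicity, the condition under which Stein (1981) proved minimaxity of the posterior mean, is enough, up to a change of level. No posterior that shrinks substantially can be valid in all directions at once (Remark~\ref{re:all}), so we draw the direction at random, $X\sim\nm_n(0,I)$. This is the natural criterion for predicting a mean response at a new covariate. Let
\[ W_n(\gamma)=\sup\ \prob_{\theta^\star}\{X^\top\theta^\star>t_\gamma(X)\}, \]
where the supremum is over all superharmonic priors and all $\theta^\star\in\RR^n$. Our main result is that, for every $\kappa<1/4$,
\begin{equation}\label{eq:main}
\frac2\pi\arcsin\sqrt\gamma\le\liminf_{n\to\infty}W_n(\gamma)\le\limsup_{n\to\infty}W_n(\gamma)\le C_\kappa\gamma^\kappa .
\end{equation}

There are three parts to the work. First, the upper bound, Theorem~\ref{thm:main}, is deduced from a result for arbitrary priors, Theorem~\ref{thm:any}: a posterior that gives appreciable mass to parameters fitting the data better than $\theta^\star$ also has mass on both sides of $\theta^\star$ in most directions. Second, Theorem~\ref{thm:lower} constructs superharmonic priors under which the posterior tail probability of the truth follows the arcsine law instead of the uniform law. Third, Theorem~\ref{thm:ball} shows that the resulting exponent $1/2$ is the correct one for inflated credible balls.

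The closest earlier fact concerns moments. Stein's risk identity implies that, under a superharmonic prior, the expected total posterior variance is at least the risk of the posterior mean; see Lu and Berger (1989) for such comparisons. This does not give coverage, since a variance can be carried by little posterior mass or by rare samples. Bayesian confidence regions for particular priors with one center of shrinkage were studied by Berger (1980) and Efron (2006). Averaging coverage over targets goes back at least to the spline literature (Nychka, 1988); Armstrong et al.\ (2022) obtain it over coordinates by enlarging the critical value. To our knowledge, no coverage theorem was available for the whole superharmonic class. Our use of repeated posterior draws with Gaussian integration by parts is borrowed from spin glass theory (Aizenman and Contucci, 1998; Ghirlanda and Guerra, 1998), and the lower bound uses the Poisson construction of Ruelle (1987).

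Section~\ref{S:model} describes the priors, Section~\ref{S:uq} contains the coverage results, and Section~\ref{S:end} lists what remains open.

\section{A class of Bayesian models}\label{S:model}

\subsection{Prior and posterior construction}

Write $L_n(\theta)=\exp(-\frac12\|Y-\theta\|^2)$. A prior is any measure $\Pi$ with $0<\int L_n\,d\Pi<\infty$ for every value of $Y$, and its posterior is $\Pi^n(d\theta)\propto L_n(\theta)\,\Pi(d\theta)$.

We call $\Pi$ \emph{superharmonic} if it has a non-negative superharmonic density. The only property we use is that the average of such a density over a sphere, with any fixed center, is a non-increasing function of the radius (Armitage and Gardiner, 2001, Chapter~3).

For $n\ge3$, the basic example is Stein's prior,
\[ \|\theta-\mu\|^{2-n}\propto\int_0^\infty\nm_n(\theta\mid\mu,vI)\,dv . \]
Mixtures over $\mu$ are again superharmonic. Hence any proper prior becomes superharmonic when a $\nm_n(0,vI)$ term, with a flat prior on $v$, is added to $\theta$. These priors need have no symmetry or product structure, and their posteriors can have any number of modes.

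For sparse means we use a multiple shrinkage prior of the kind introduced by George (1986). Let $\pen(s)=s\log(en/s)$, with $\pen(0)=0$, and for $n\ge6$ take the density
\begin{equation}\label{eq:sparse}
\sum_{S:|S|\le n/2}(2\pi)^{-|S|/2}e^{-A\,\pen(|S|)}\int_0^\infty\nm_{n-|S|}(\theta_{S^c}\mid0,vI)\,dv ,
\end{equation}
where $S\subseteq\{1,\dots,n\}$. Each term is flat in $\theta_S$ and is Stein's prior in $\theta_{S^c}$, so the sum is superharmonic.

\subsection{Posterior computation}

Consider Stein's prior centered at $\mu$ in dimension $k\ge3$. Put $T=\|Y-\mu\|^2$ and $t=1/(1+v)$. The marginal density of $Y$ is proportional to
\[ m_k(T)=\int_0^1t^{k/2-2}e^{-tT/2}\,dt , \]
and the posterior density of $t$ is proportional to the integrand. Given $t$, the vector $\theta-\mu$ is normal with mean $(1-t)(Y-\mu)$ and covariance $(1-t)I$.

Let $\bar y$ be the posterior mean of $1-t$. Integrating the derivative of $t^{k/2-1}(1-t)e^{-tT/2}$ over $(0,1)$ gives $T\,\E\{(1-t)^2\mid Y\}=2+(T-k)\bar y$. By Jensen's inequality and $\bar y\le1$, we get $k\bar y^2\le2+(T-k)_+\bar y$. Therefore
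\begin{equation}\label{eq:stein}
k\bar y\le(T-k)_++\sqrt{2k},\qquad\E(\|\theta-\mu\|^2\mid Y)=2+T\bar y .
\end{equation}

Under \eqref{eq:sparse}, the posterior density of $(S,t)$ is proportional to
\begin{equation}\label{eq:St}
f(S,t)=e^{-A\,\pen(|S|)}\,t^{(n-|S|)/2-2}\,e^{-t\|Y_{S^c}\|^2/2},
\end{equation}
and $\theta_S\sim\nm(Y_S,I)$ given $S$. This resembles the configuration posterior of Martin and Ning (2020), with their fixed likelihood power replaced by the unknown $t$.

\subsection{Asymptotic concentration properties}

The next result is routine, and is proved in Appendix~\ref{A:rate}. It shows that the class contains posteriors far more concentrated than the flat-prior one.

\begin{theorem}\label{thm:rate}
Take the prior \eqref{eq:sparse} with fixed $A\ge19$. Let $s_n=o(n)$ and $M_n\to\infty$. Uniformly over $\theta^\star$ with at most $s_n$ non-zero entries,
\[ \E_{\theta^\star}\Pi^n\bigl[\|\theta-\theta^\star\|^2>M_n\{\pen(s_n)+\sqrt n\}\bigr]\to0 . \]
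\end{theorem}

The first term is the minimax rate. The second is the one that Li (1989) showed to be necessary for confidence balls that are honest over $\RR^n$.

\section{Uncertainty quantification}\label{S:uq}

\subsection{Credible bounds and their coverage properties}

For $\gamma\in(0,\frac12)$, the credible upper bound for $x^\top\theta$ is
\[ t_\gamma(x)=\inf\{t:\Pi^n(x^\top\theta\le t)\ge1-\gamma\}. \]
Throughout, $X\sim\nm_n(0,I)$ is independent of $Y$, and $\prob_{\theta^\star}$ refers to both. Only the direction of $X$ matters.

\begin{theorem}\label{thm:main}
For each $\kappa\in(0,\frac14)$ there is a constant $C_\kappa$ such that, for all $\gamma\in(0,\frac12)$, all $n\ge\gamma^{-8}$, all superharmonic priors and all $\theta^\star\in\RR^n$,
\[ \prob_{\theta^\star}\{X^\top\theta^\star>t_\gamma(X)\}\le C_\kappa\gamma^\kappa . \]
\end{theorem}

Replacing $X$ by $-X$ gives the same for lower bounds, and hence a result for equal-tailed intervals. Markov's inequality gives a statement about fixed functionals. For any $\delta>0$ there is a level $\gamma$, depending only on $\delta$, at which the bound $t_\gamma(x)$ has coverage at least $1-\delta$ for all but a fraction $\delta$ of directions $x$. This holds for all $n\ge\gamma^{-8}$, whatever the superharmonic prior and the truth.

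\begin{remark}\label{re:all}
Exceptional directions cannot be avoided. Let $e_k$ be the $k$th basis vector, and suppose $t_\gamma(e_k)$ has coverage at least $1/2$ at $\theta^\star=e_k$, for every $k$. The Neyman--Pearson lemma gives $\prob_0\{t_\gamma(e_k)\ge1\}\ge\Phi(-1)$. Hence $\E_0\int\|\theta\|^2\,\Pi^n(d\theta)\ge\gamma\Phi(-1)n$, the same order as for the flat prior.
\end{remark}

\begin{remark}
Some condition on the prior is needed. If the posterior puts mass tending to one on $\theta=0$ while $\theta^\star\ne0$, as model selection posteriors do for weak signals, then the failure probability tends to $1/2$ for every $\gamma$.
\end{remark}

To see where superharmonicity enters, let $Z=Y-\theta^\star$. Let $H_n$ be the $\chi^2_n$ distribution function, so that $U=H_n(\|Z\|^2)$ is uniform on $(0,1)$. The parameters that fit better than the truth by a margin $\Delta$ form the set
\[ F_\Delta=\{\theta:\log L_n(\theta)\ge\log L_n(\theta^\star)+\Delta\}. \]

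\begin{theorem}\label{thm:any}
For each $\kappa\in(0,\frac14)$ there is a constant $C_\kappa$ such that the following holds for every prior and every $\theta^\star$. If $\gamma\in(0,\frac12)$, $n\ge\gamma^{-8}$ and $p,q\in[\gamma,1]$, then
\[ \prob_{\theta^\star}\bigl\{X^\top\theta^\star>t_\gamma(X),\ \Pi^n(F_{\gamma\sqrt n})\ge q,\ U\le p\bigr\}\le C_\kappa\,p\,q^{-1/4}\gamma^\kappa . \]
\end{theorem}

With $p=1$, this describes how any posterior can fail. Apart from an event of small probability, a miss requires that nearly all posterior draws fit the data worse than $\theta^\star$, or barely better. Superharmonic priors rule this out.

\begin{lemma}\label{lem:fit}
If $\Pi$ is superharmonic and $n\ge3$, then $\Pi^n(F_{\gamma\sqrt n})\ge U-2\gamma$.
\end{lemma}

\begin{proof}
In polar coordinates around $Y$, the posterior density of $\|Y-\theta\|^2$ is proportional to the $\chi^2_n$ density times a spherical average of the prior density. The second factor is non-increasing, so this law is stochastically smaller than $\chi^2_n$. Thus $\Pi^n(F_\Delta)\ge H_n(\|Z\|^2-2\Delta)$. By Stirling's bound, the $\chi^2_n$ density is at most $\{4\pi(n-2)\}^{-1/2}\le n^{-1/2}$.
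\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge8\gamma$. On $\{p/2<U\le p\}$, Lemma~\ref{lem:fit} gives $\Pi^n(F_{\gamma\sqrt n})\ge p/4$. By Theorem~\ref{thm:any}, a miss on this event has probability at most a constant times $p^{3/4}\gamma^\kappa$. Sum over $p$ and add $\prob(U<8\gamma)\le8\gamma$.
\end{proof}

\subsection{Proof of the result for general priors}

Put $h=\theta-\theta^\star$ and $\Lambda=\log(1/\gamma)$. The posterior of $h$ is $G_Z$, where
\begin{equation}\label{eq:G}
G_z(dh)=\frac{e^{z^\top h}\,\nu(dh)}{N(z)},\qquad N(z)=\int e^{z^\top h}\,\nu(dh)<\infty,
\end{equation}
and $\nu(dh)=e^{-\|h\|^2/2}\,\Pi(\theta^\star+dh)$ is non-random. In these coordinates $F_\Delta=\{Z^\top h\ge\frac12\|h\|^2+\Delta\}$, and a miss implies $G_Z(X^\top h\ge0)\le\gamma$.

Let $\varphi$ denote the standard normal density in any dimension, and let $I(p)=\varphi(\Phi^{-1}(p))$. The function $I$ is concave, and increasing on $[0,\frac12]$. We use three standard facts.
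\begin{itemize}
\item[(a)] If a set $A$ has standard normal probability $p$, then $\|\int_Ax\varphi(x)\,dx\|\le I(p)$. If $A$ is a polyhedron, its Gaussian surface area $\int_{\partial A}\varphi$ is at least $I(p)$ (Borell, 1975).
\item[(b)] Suppose a random vector has density $\varphi$ times a log-concave function, and let $\xi$ be its projection on a unit vector. Then $\xi$ has a log-concave density, variance at most $1$, and $\prob(\xi\ge\E\xi+s)\le e^{-s^2/2}$ for $s\ge0$ (Pr\'ekopa, 1973; Brascamp and Lieb, 1976; Ledoux, 2001).
\item[(c)] If $\xi$ has a log-concave density, then $\prob(\xi>\E\xi)\ge1/e$, and $\E(\xi-t\mid\xi>t)$ is non-increasing in $t$ (Lov\'asz and Vempala, 2007; Bagnoli and Bergstrom, 2005).
\end{itemize}
For $\xi$ as in (b), we have $\E(\xi-\E\xi)_+\le\frac12$. Since $\E(\xi\mid\xi>t)$ is non-decreasing in $t$, fact (c) gives
\begin{equation}\label{eq:overshoot}
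\E(\xi\mid\xi>t)\le\max(\E\xi,t)+2 .
\end{equation}

We first treat errors $h$ of a single size. The idea is to take $k$ posterior draws and consider the set of directions in which all of them fall below the truth. If the draws fit well, the barycenter of this set points away from $Z$. Integration by parts turns that into a lower bound on the rate at which further draws cut the set down.

\begin{lemma}\label{lem:one}
Let $0<\eps\le0.01$, $r\ge1$ and $q\in(0,1]$. Let $\chi:\RR^n\to(0,1]$ be such that $\log\chi$ is $\eps r$-Lipschitz. Put $O_z=\{h:\|h\|\le r,\ z^\top h\ge(1-\eps)r^2/2\}$. Then
\begin{multline*}
\E\bigl[\chi(Z)\,1\{G_Z(X^\top h\ge0)\le\gamma,\ G_Z(O_Z)\ge q\}\bigr]\\
\le C_\eps\,q^{-\eps}\bigl\{(\gamma/q)^{1/4-4\eps}\,\E\chi(Z)+\gamma^{-1}\sqrt n\,e^{-\eps^3r^2/2}\bigr\}.
\end{multline*}
\end{lemma}

\begin{proof}
We may assume $q\ge4\gamma$ and $\nu(\|h\|\le r)>0$, since otherwise the claim is trivial. Write $\kappa_\eps=\frac14-4\eps$, $\beta=e^{-\eps^3r^2/2}$ and $m=\lfloor q/(4\gamma)\rfloor$.

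\emph{Step 1: a soft restriction to $O_z$.} On $\{\|h\|\le r\}$ define
\[ \tilde G_z(dh)=\tilde N(z)^{-1}\exp\bigl[z^\top h-\eps\{(1-\eps)r^2/2-z^\top h\}_+\bigr]\,\nu(dh), \]
where $\tilde N$ is the normalizing constant. Let $N_r(z)=\int_{\|h\|\le r}e^{z^\top h}\nu(dh)$ and $\Xi=\chi\cdot(\tilde N/N_r)^\eps$. Then $\Xi\le\chi$, and $\log\Xi$ is $4\eps r$-Lipschitz. The set $B_z=\{z^\top h<(1-2\eps)r^2/2\}$ satisfies
\begin{equation}\label{eq:fail}
\Xi(z)\,\tilde G_z(B_z)\le\{\tilde N(z)\tilde G_z(B_z)/N_r(z)\}^\eps\le\beta .
\end{equation}

\emph{Step 2: the polyhedra.} Given $Z$, let $h_1,h_2,\dots$ be independent draws from $\tilde G_Z$, and let $\langle\cdot\rangle$ denote the average over them. Put $\hat h_l=(h_l,\eps r)\in\RR^{n+1}$, write $\hat x=(x,x_0)$, and define
\[ K_k=\{\hat x:\hat x^\top\hat h_l\le-4r/\eps\text{ for all }l\le k\},\qquad p_k=\int_{K_k}\varphi,\qquad V_k=-\int_{K_k}x\,\varphi(\hat x)\,d\hat x . \]
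The extra coordinate and the offset ensure that $0<p_k\le\Phi(-2/\eps)$. Let $S_k=\E[\Xi(Z)\langle I(p_k)\rangle]$. This sequence is non-increasing, and $S_1\le\E\chi(Z)$.

By the divergence theorem, $V_k=\sum_{l\le k}\sigma_lh_l/\|\hat h_l\|$, where $\sigma_l\ge0$ is the Gaussian area of the $l$th facet, a repeated facet being counted once. By (a), $\sum_l\sigma_l\ge I(p_k)\ge\|V_k\|$. Since $\|\hat h_l\|\le(1+\eps)r$, we have $Z^\top V_k\ge\frac12(1-3\eps)rI(p_k)$ whenever none of $h_1,\dots,h_k$ lies in $B_Z$. In all cases $Z^\top V_k\ge-\|Z\|$. Using \eqref{eq:fail} and $\E\|Z\|+r\le2r\sqrt n$, we obtain
\begin{equation}\label{eq:lowerV}
\E[\Xi\,\langle Z^\top V_k\rangle]\ge\tfrac12(1-3\eps)rS_k-2kr\sqrt n\,\beta .
\end{equation}

\emph{Step 3: integration by parts.} For almost every $z$, the gradient in $z$ of the log-weight of $h_l$ is $c_lh_l$, where $c_l\in\{1,1+\eps\}$ is a function of $z^\top h_l$. The field $z\mapsto\langle V_k\rangle$ is bounded and Lipschitz. Since $V_k$ is symmetric in the first $k$ draws, its divergence is $k\langle V_k^\top(c_1h_1-c_{k+1}h_{k+1})\rangle$. The same expression with $V_{k+1}$ in place of $V_k$ vanishes by exchangeability. So the divergence equals $k\langle D_k\rangle$, where
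\[ D_k=(V_k-V_{k+1})^\top(c_1h_1-c_{k+1}h_{k+1}). \]
Gaussian integration by parts bounds the left side of \eqref{eq:lowerV} by $k\,\E[\Xi\langle D_k\rangle]+4\eps rS_k$. Hence
\begin{equation}\label{eq:ibp}
\tfrac12(1-11\eps)\,r\,S_k/k\le\E[\Xi\,\langle D_k\rangle]+2r\sqrt n\,\beta .
\end{equation}

\emph{Step 4: the $D_k$ telescope.} We claim that, for all draws and all $1\le a<b$,
\begin{equation}\label{eq:tele}
\sum_{k=a}^{b-1}D_k\le(2+8\eps)\,r\,I(p_a).
\end{equation}
The terms containing $h_1$ add up to $c_1h_1^\top(V_a-V_b)$. By (a), this is at most $(1+\eps)rI(p_a)$. The remaining part of $D_k$ is
\[ c_{k+1}\int_{K_k\setminus K_{k+1}}(\hat x^\top\hat h_{k+1}-\eps rx_0)\,\varphi(\hat x)\,d\hat x . \]
Let $\hat x$ be standard normal conditioned on $K_k$, and put $\xi=\hat x^\top\hat h_{k+1}/\|\hat h_{k+1}\|$. The set $K_k$ is convex, so (b) applies, and (a) gives $\E\xi\le I(p_k)/p_k$. The event $\hat x\notin K_{k+1}$ is $\{\xi>t\}$ for some $t<0$. Write $p_k=\Phi(-\zeta)$, so that $I'(p_k)=\zeta\ge2/\eps$. If $p_{k+1}<p_k$, then \eqref{eq:overshoot} and Mills' ratio give
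\[ \E(\xi\mid\xi>t)\le I(p_k)/p_k+2\le\zeta+3\le(1+2\eps)I'(p_k). \]
By concavity of $I$, it follows that
\[ \int_{K_k\setminus K_{k+1}}\hat x^\top\hat h_{k+1}\,\varphi(\hat x)\,d\hat x\le(1+\eps)(1+2\eps)\,r\,\{I(p_k)-I(p_{k+1})\}. \]
The sets $K_k\setminus K_{k+1}$ are disjoint subsets of $K_a$, and $\int_{K_a}|x_0|\varphi\le2I(p_a)$ by (a). So the sum in \eqref{eq:tele} is at most $(1+\eps)\{1+(1+\eps)(1+2\eps)+2\eps\}\,rI(p_a)$, which proves the claim.

\emph{Step 5: solving the recursion.} Note that $\frac12(1-11\eps)\ge\kappa_\eps(2+8\eps)$. Summing \eqref{eq:ibp} and using \eqref{eq:tele} gives
\[ \Sigma_a:=\kappa_\eps\sum_{k=a}^{2m-1}\frac{S_k}k-2m\sqrt n\,\beta\le S_a,\qquad1\le a\le m . \]
Therefore $\Sigma_{a+1}=\Sigma_a-\kappa_\eps S_a/a\le(1-\kappa_\eps/a)\Sigma_a$, and so $\Sigma_m\le m^{-\kappa_\eps}S_1$. Since $S_k$ is non-increasing,
\begin{equation}\label{eq:decay}
\tfrac12\kappa_\eps S_{2m}\le m^{-\kappa_\eps}\,\E\chi(Z)+2m\sqrt n\,\beta .
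\end{equation}

Finally, $K_{2m}$ contains every $\hat x$ with $x_0\le-4/\eps^2$ and $x^\top h_l<0$ for all $l\le2m$. As $I(p_k)\ge p_k$,
\[ S_{2m}\ge\Phi(-4/\eps^2)\,\E\bigl[\Xi(Z)\,\tilde G_Z(X^\top h<0)^{2m}\bigr]. \]
On the event in the lemma we have $\tilde N\ge qN$. Hence $\Xi\ge q^\eps\chi$ and $\tilde G_Z(X^\top h\ge0)\le\gamma/q$, so the integrand is at least $q^\eps\chi/2$. Combining this with \eqref{eq:decay} completes the proof.
\end{proof}

Summing Lemma~\ref{lem:one} over all sizes would cost a factor that grows with $n$. The next lemma avoids this. It shows that well-fitting errors of very different large sizes rarely carry mass at the same or nearby data. Write $F(z)=\{h:z^\top h\ge\frac12\|h\|^2\}$, and for $\eta>0$ let
\begin{align*}
\mathcal L_\eta&=\{z:G_z(F(z)\cap\{z^\top h\le\eta\})\ge\gamma^2\},\\
\mathcal H_\eta&=\{z:G_z(F(z)\cap\{z^\top h\ge2\eta\})\ge\gamma^2\}.
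\end{align*}

\begin{lemma}\label{lem:thin}
Let $\mathcal T$ be the set of points at distance less than $d$ from both $\mathcal L_\eta$ and $\mathcal H_\eta$. Then $\prob(Z\in\mathcal T)\le2\tau\sqrt n$, where $\tau=4\Lambda/\eta+8d/\sqrt\eta$.
\end{lemma}

\begin{proof}
Suppose $y$ and $\lambda y$ both lie in $\mathcal T$, with $0<\lambda<1$. Choose $z\in\mathcal L_\eta$ within $d$ of $y$, and $z'\in\mathcal H_\eta$ within $d$ of $\lambda y$. Then $z'=\lambda z+v$ with $\|v\|\le2d$. By \eqref{eq:G},
\[ \iint e^{(z-z')^\top(h'-h)}\,G_z(dh)\,G_{z'}(dh')=1 . \]
So the two sets of mass at least $\gamma^2$ contain points $h$ and $h'$ with $(z-z')^\top(h'-h)\le4\Lambda$.

Put $\eta'=z'^\top h'\ge2\eta$. Then $\|h'\|\le\sqrt{2\eta'}$, $z^\top h\le\eta'/2$ and $\|h\|\le\sqrt{\eta'}$. Since $z-z'=\lambda^{-1}\{(1-\lambda)z'-v\}=(1-\lambda)z-v$, we get
\[ 4\Lambda\ge\lambda^{-1}\bigl\{(1-\lambda)\eta'-3d\sqrt{\eta'}\bigr\}-(1-\lambda)\eta'/2-2d\sqrt{\eta'} . \]
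Either the term in braces is negative, or the factor $\lambda^{-1}$ can be dropped. In both cases $1-\lambda\le\tau$.

We may assume $\tau\le\frac12$. Then, on each ray from the origin, $\log\|y\|$ varies by at most $2\tau$ over $\mathcal T$. The variable $\log\|Z\|$ is independent of $Z/\|Z\|$ and has density at most $\sqrt{n/\pi}$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Fix $\eps\le0.01$ with $\frac14-4\eps>\kappa$. Constants $C$ depend only on $\eps$. We may assume that $\gamma$ is below a threshold depending on $\eps$, since otherwise the bound is trivial. For $j\ge0$ set
\[ \eta_j=\gamma\sqrt n\,(1-\eps)^{-j},\qquad r_j=\sqrt{2\eta_j},\qquad d_j=\frac{\Lambda+j}{\eps r_j}. \]
Because $n\ge\gamma^{-8}$, we have $\eta_0\ge\max(n^{3/8},\gamma^{-3})$. For small $\gamma$ the $d_j$ decrease, and $d_0\le\gamma$. Let $J\le C\Lambda$ be the least integer with $(1-\eps)^J\le\gamma^4$. Let $\mathcal T_j$ be the set in Lemma~\ref{lem:thin} for $(\eta_j,d_j)$. Then
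\begin{equation}\label{eq:thin}
\sum_{j\ge J}\prob(Z\in\mathcal T_j)\le C\sum_{j\ge J}\frac{\sqrt n\,(\Lambda+j)}{\eta_j}\le C\Lambda\gamma^3\le\gamma^2 .
\end{equation}

The classes $O_j(z)=F(z)\cap\{\eta_{j-1}\le z^\top h<\eta_j\}$, $j\ge1$, cover $F_{\gamma\sqrt n}$. Suppose they have total $G_z$-mass at least $q$, and that $z\notin\bigcup_{j\ge J}\mathcal T_j$. Take the smallest $j\ge J$ with $z\in\mathcal L_{\eta_j}$. Then $z\notin\mathcal H_{\eta_j}$, so the classes with index above $j+J$ have total mass less than $\gamma^2$. If $j>J$, the same is true of the classes with index below $j$. At most $2J$ classes remain, so one of them has mass at least $q':=q/(4J)\ge\gamma^2$.

Choose $R\le\infty$ with $\prob(\|Z\|\le R)=p$, and let
\[ A_j=\{z:\|z\|\le R,\ G_z(O_j(z))\ge q'\},\qquad\chi_j(z)=\exp\{-\eps r_j\,\dist(z,A_j)\}, \]
omitting any empty $A_j$. We have shown that the event in the theorem implies $Z\in\bigcup_jA_j$, apart from an event of probability at most $\gamma^2$.

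Next we bound $\sum_j\E\chi_j(Z)$. Call $j$ active at $z$ if $\dist(z,A_j)<d_j$. An inactive index has $\chi_j(z)\le\gamma e^{-j}$. If $j\ge J$ and some $i>j+J$ are both active, then $z\in\mathcal T_j$. So the number of active indices is at most
\[ (2J+1)\,1\{\|z\|\le R+d_0\}+\sum_{j\ge J}1\{z\in\mathcal T_j\}. \]
The density of $\|Z\|$ is at most $1$, so $\prob(\|Z\|\le R+d_0)\le2p$. With \eqref{eq:thin}, this gives $\sum_j\E\chi_j(Z)\le C\Lambda p$.

Now apply Lemma~\ref{lem:one} with $r_j$, $\chi_j$ and $q'$; its set $O_z$ contains $O_j(z)$. The probability in the theorem is at most
\[ \gamma^2+Cq'^{-\eps}\Bigl\{(\gamma/q')^{1/4-4\eps}\Lambda p+\gamma^{-1}\sqrt n\sum_je^{-\eps^3\eta_j}\Bigr\}. \]
As $\eta_0\ge n^{3/8}$, the second term in braces is at most $\gamma^3$ for small $\gamma$. The total is therefore at most $C\Lambda^2p\,q^{-1/4}\gamma^{1/4-4\eps}$. The factor $\Lambda^2$ is absorbed because $\kappa<\frac14-4\eps$.
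\end{proof}

\subsection{An arcsine phenomenon}

One might hope to replace $C_\kappa\gamma^\kappa$ in Theorem~\ref{thm:main} by a multiple of $\gamma$. This is impossible, and the same example limits what can be said about balls. For $L\ge1$, let $\mathcal M_{L,\gamma}$ be the event that some closed ball with posterior probability at least $1-\gamma$ has its center more than $L$ radii from $\theta^\star$. The event is measurable, because rational centers and radii suffice.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,\frac12)$ and $L\ge1$. With the supremum taken over superharmonic priors,
\[ \liminf_{n\to\infty}W_n(\gamma)\ge\frac2\pi\arcsin\sqrt\gamma,\qquad\liminf_{n\to\infty}\,\sup_\Pi\prob_0(\mathcal M_{L,\gamma})\ge\frac2\pi\sqrt{\frac\gamma{1-\gamma}} . \]
\end{theorem}

\begin{proof}
It suffices to prove both bounds on average over a random prior, drawn independently of $(X,Y)$. Let $\theta^\star=0$ and $\rho=n^{3/8}$. Let $(\zeta_j,\mu_j)$ be the points of a Poisson process with intensity $\zeta^{-3/2}d\zeta\,\sigma(d\mu)$, where $\zeta>0$ and $\sigma$ is uniform on the sphere of radius $\rho$. Almost surely $\sum_j\zeta_j<\infty$, so $\sum_j\zeta_j\|\theta-\mu_j\|^{2-n}$ is a superharmonic density.

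The posterior is a mixture of Stein posteriors, with weights proportional to $\zeta_jm_n(\|Y-\mu_j\|^2)$. Given $Y$, the mapping theorem shows that these weights and their centers form a Poisson process with intensity
\[ \zeta^{-3/2}d\zeta\;m_n(\|Y-\mu\|^2)^{1/2}\sigma(d\mu). \]
Relabel so that the normalized weights satisfy $w_1>w_2>\cdots$. They have the Poisson--Dirichlet$(\frac12,0)$ law and are independent of $Y$ and the centers. Given $Y$, the centers are independent, with law proportional to $m_n(\|Y-\mu\|^2)^{1/2}\sigma(d\mu)$.

Work on the event $|\|Y\|^2-n|\le n^{0.6}$, whose probability tends to one. Let $c$ be the cosine of the angle between a center and $Y$. By \eqref{eq:stein}, $(\log m_n)'=-(1-\bar y)/2=-\frac12+o(1)$, uniformly over the sphere. So the log-density of $c$ has derivative
\[ \{1+o(1)\}\rho\sqrt n/2-(n-3)c/(1-c^2). \]
Put $c_0=\rho/(2\sqrt n)$ and fix a small $\eps>0$. For large $n$, this derivative is at least $\eps\rho\sqrt n/4$ below $(1-\eps)c_0$, and at most $-\eps\rho\sqrt n/4$ above $(1+\eps)c_0$. Shifting by $\eps c_0$ shows that $|c-c_0|>2\eps c_0$ has probability at most $2e^{-\eps^2\rho^2/8}$.

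Thus $c/c_0\to1$ in probability, and $\|Y-\mu_j\|^2=n+o_P(\rho^2)$ for each fixed $j$. By \eqref{eq:stein}, the $j$th component concentrates within $o_P(\rho)$ of $\mu_j$. The parts of the centers orthogonal to $Y$ are independent and isotropic, so $\mu_i^\top\mu_j=o_P(\rho^2)$ for $i\ne j$.

It follows that the variables $X^\top\mu_j/\rho$ are asymptotically independent standard normals. Hence $\Pi^n(X^\top\theta\ge0)$ converges in law to $\sum_jw_jB_j$, with independent fair coins $B_j\in\{0,1\}$. By Poisson thinning, this sum is $\xi_1/(\xi_1+\xi_2)$ for independent, identically distributed positive $\frac12$-stable variables. So it has the arcsine law, $\mathsf{Beta}(\frac12,\frac12)$. A miss occurs whenever $\Pi^n(X^\top\theta\ge0)<\gamma$, which gives the first bound.

On $\{w_1>1-\gamma\}$, the ball with center $\mu_1$ and radius $\rho/(2L)$ has mass at least $1-\gamma$ with probability tending to one. A size-biased pick from the weights is $\mathsf{Beta}(\frac12,\frac12)$ (Pitman and Yor, 1997). Therefore
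\[ \prob(w_1>1-\gamma)=\int_{1-\gamma}^1\frac{dw}{\pi w\sqrt{w(1-w)}}=\frac2\pi\sqrt{\frac\gamma{1-\gamma}} .\qedhere \]
\end{proof}

For example, a 95\%\ credible bound under a superharmonic prior can fail more than 14\%\ of the time. Theorems~\ref{thm:main} and~\ref{thm:lower} together prove \eqref{eq:main}.

\subsection{Credible balls}

For balls, the exponent in Theorem~\ref{thm:lower} can be matched. The proof, in Appendix~\ref{A:ball}, uses a different argument.

\begin{theorem}\label{thm:ball}
Let $L>4$ and $0<\kappa<\frac12-\frac2L$. There is a constant $C_{L,\kappa}$ such that, for all $\gamma\in(0,\frac12)$, all $n\ge\gamma^{-8}$, all superharmonic priors and all $\theta^\star$,
\[ \prob_{\theta^\star}(\mathcal M_{L,\gamma})\le C_{L,\kappa}\,\gamma^\kappa . \]
\end{theorem}

The bound holds simultaneously for all choices of center. By Theorem~\ref{thm:lower}, the worst-case exponent tends to exactly $1/2$ as $L\to\infty$. In particular, no constant blow-up factor restores the nominal level over the whole class.

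\subsection{Extensions}

The proof of Theorem~\ref{thm:any} uses only the form \eqref{eq:G}. If the likelihood is raised to a power $\alpha\in(0,1)$, then the posterior of $\alpha(\theta-\theta^\star)$ has this form. So the theorem also holds for fractional posteriors, with $F_{\gamma\sqrt n/\alpha}$ in place of $F_{\gamma\sqrt n}$.

The results also apply to full-rank Gaussian linear regression with known variance. If $\beta$ is the coefficient vector and $\Sigma$ the information matrix, take $\theta=\Sigma^{1/2}\beta$. Theorem~\ref{thm:main} then concerns the mean response at a new centered normal covariate with covariance proportional to $\Sigma$.

\section{Conclusion}\label{S:end}

Superharmonicity gives a guarantee for posterior quantiles as well as for posterior means. In most directions, high credibility implies high coverage, through a relation that does not depend on the prior, the truth or the (large) dimension. For sparse means, the prior \eqref{eq:sparse} combines this with adaptive concentration, and needs no condition on signal strength.

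The results have limits. The constants in our proofs are much too large for numerical calibration, and the error variance is assumed known. Moreover, we have not found the exact exponent in \eqref{eq:main}; it lies between $1/4$ and $1/2$. The factor of two is lost in Step~4 of Lemma~\ref{lem:one}, where we allow a new draw's error to point opposite to the earlier ones. We conjecture that the exponent is $1/2$, as it is for balls, and that the arcsine law is the exact worst case.

\appendix

\section{Proof of Theorem~\ref{thm:rate}}\label{A:rate}

Put $\eps_n^2=\pen(s_n)+\sqrt n=o(n)$, $b_S=\|\theta^\star_{S^c}\|$, $T_S=\|Y_{S^c}\|^2$ and $P_S=\pen(|S|)\ge|S|$. Let $S^\star$ be the support of $\theta^\star$. Note that $\sum_Se^{-2P_S}\le2$.

The variable $\|Z_S\|^2+(Z_{S^c}^\top\theta^\star_{S^c})^2/b_S^2$, with $0/0=0$, is stochastically at most $\chi^2_{|S|+1}$. Also $\prob(\chi^2_k>4x)\le2^{k/2}e^{-x}$. So, with probability tending to one, $\|Z\|^2\le2n$ and these variables are at most $12P_S+4\sqrt n$ for all $S$. On this event,
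\begin{equation}\label{eq:TS}
\bigl|T_S-\|Z\|^2-b_S^2\bigr|\le b_S^2/2+24P_S+8\sqrt n,\qquad T_{S^\star}\le\|Z\|^2 .
\end{equation}

In \eqref{eq:St}, we have $\int_0^1f(S^\star,t)\,dt\ge n^{-1}e^{-A\eps_n^2-n}$. The region $t\le e^{-8}$ has total $f$-mass at most $2e^{16-2n}$, so it is negligible. For $t>e^{-8}$, \eqref{eq:TS} gives
\[ f(S,t)/f(S^\star,t)\le\exp\{(A+4)\eps_n^2-(A-16)P_S-e^{-8}b_S^2/4\}. \]
Summing over $S$, with $A\ge19$, shows that a posterior draw has $P_S+b_S^2=O_P(\eps_n^2)$.

By \eqref{eq:TS}, it follows that $\{T_S-(n-|S|)\}_+=O_P(\eps_n^2)$. Then \eqref{eq:stein} gives $\|\theta_{S^c}\|^2=O_P(\eps_n^2)$. Given $(Y,S)$, the mean of $\|\theta_S-\theta^\star_S\|^2$ is $\|Z_S\|^2+|S|=O_P(\eps_n^2)$. These bounds are uniform in $\theta^\star$, and together they prove the theorem.\qed

\section{Proof of Theorem~\ref{thm:ball}}\label{A:ball}

Besides (b), we use two results. First, marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Second, let $\KL$ denote relative entropy with respect to $\nm_n(0,I)$, and let $(Z,Z_0)$ be an optimal quadratic-cost coupling of two laws with finite $\KL$. Then, for $0\le t\le1$,
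\begin{equation}\label{eq:mccann}
\KL\{(1-t)Z+tZ_0\}\le(1-t)\KL(Z)+t\,\KL(Z_0)-\tfrac12t(1-t)\,\E\|Z-Z_0\|^2
\end{equation}
(McCann, 1997; Villani, 2003, Chapter~5).

\emph{Step 1: conditioning on a posterior draw.} Let $\mathcal C$ be a centered ball, or $\RR^n$, with normal probability $p\ge\gamma$. Let $\prob_{\mathcal C}$ be the law of $Z$ given $Z\in\mathcal C$. Choose $b$ with $\prob_{\mathcal C}(N<b)\le\gamma\le\prob_{\mathcal C}(N\le b)$. Add to $\nu$ an atom of mass $\gamma b$ at the origin, and write $\bar\nu$, $\bar N$ and $\bar G_z$ for the resulting objects in \eqref{eq:G}.

Draw $Z\sim\prob_{\mathcal C}$ and then $h\sim\bar G_Z$. Given $h$, the law $Q$ of $Z$ has density proportional to
\[ 1_{\mathcal C}(z)\,e^{z^\top h}\,\bar N(z)^{-1}\varphi(z). \]
Since $\log\bar N$ is convex, (b) applies to $Q$. Fix $h\ne0$, and put
\[ r=\|h\|,\quad\omega=h/r,\quad m=\E_QZ^\top\omega,\quad\delta=2/L,\quad u=\kappa+\delta<\tfrac12,\quad s=\sqrt{2\Lambda}\ge1 . \]
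Let $B_h$ be the set of $h'$ for which the segment $[0,h']$ comes within $\delta r$ of $h$. Let $w=\bar G_Z(B_h^c)$ and $\bar w=\E_Qw$.

\emph{Step 2: $w$ is rarely small.} The function $g(t)=\E_Q(1-w+e^tw)^{-1}$ is proportional to
\[ \int_{\mathcal C}e^{z^\top h}\Bigl[\int e^{z^\top h'+t1\{h'\notin B_h\}}\,\bar\nu(dh')\Bigr]^{-1}\varphi(z)\,dz . \]
The integrand is log-concave in $(z,t)$, so $g$ is log-concave. As $g(0)=1$ and $g'(0)=-\bar w$, we have $g(t)\le e^{-t\bar w}$. Taking $e^t=1/(2\gamma)$ yields
\begin{equation}\label{eq:boost}
Q(w\le2\gamma)\le2(2\gamma)^{\bar w}.
\end{equation}

\emph{Step 3: a transport inequality.} Let $Z_0$ be standard normal conditioned on $\mathcal C\cap\{N\le b\}$. This set has probability at least $\gamma^2$, so $\KL(Z_0)\le s^2$ and $\E|Z_0^\top\omega|\le2s$. Couple $Z\sim Q$ and $Z_0$ optimally, and put $D=Z-Z_0$. Given both, draw $h'\sim\bar G_Z$. Because of the added atom,
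\[ \E(e^{-h'^\top D}\mid Z,Z_0)=\bar N(Z_0)/\bar N(Z)\le(1+\gamma)/\gamma\le e^{s^2}. \]
By Jensen's inequality, $\E(h'^\top D)_-\le\log(1+e^{s^2})\le2s^2$.

Among laws on $\mathcal C$, $Q$ minimizes $\KL(Z)+\E\{\log\bar N(Z)-Z^\top h\}$. Compare it with the law of $Z-tD$, use \eqref{eq:mccann}, divide by $t$ and let $t\downarrow0$. The difference quotients of $\log\bar N$ are monotone and at most $s^2$, so the limit passes through the expectation. Since $\KL(Z)\ge m^2/2$, we obtain
\[ \tfrac12m^2+\tfrac12d^2\le s^2+\E(h-h')^\top D,\qquad d=(\E\|D\|^2)^{1/2}. \]

If $h'\in B_h$, let $\lambda h'$ be the point of $[0,h']$ nearest to $h$; otherwise put $\lambda=0$. Replacing $h'$ by $\lambda h'$ lowers the right side by at most $\E(h'^\top D)_-$. Also $\E[1\{h'\notin B_h\}\,h^\top D]\le\bar wrm+3rs$, by (b) and the bound on $\E|Z_0^\top\omega|$. Thus
\begin{equation}\label{eq:transport}
\tfrac12m^2+\tfrac12d^2\le3s^2+\delta rd+\bar wrm+3rs .
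\end{equation}

\emph{Step 4: a dichotomy.} We claim that $\bar w<\kappa$ implies $m_0:=m-2s\le ur+5s/u$. Suppose instead that $m_0$ is larger. Then $d\ge m_0\ge\delta r$, and $x^2/2-\delta rx$ increases for $x\ge\delta r$. So \eqref{eq:transport} gives $m_0(m_0-ur)\le3s^2+5rs$. But the left side exceeds $5rs+100s^2$, a contradiction.

The condition $h\in F_\Delta$ says that $Z^\top\omega\ge r/2+\Delta/r$, and the right side is at least $ur+\sqrt{(2-4u)\Delta}$. Take $\Delta=K\Lambda$, with $K=K(u)$ so large that $\sqrt{(2-4u)\Delta}\ge(3+5/u)s$. If $\bar w<\kappa$, then $h\in F_\Delta$ forces $Z^\top\omega\ge m+s$, which has $Q$-probability at most $\gamma$ by (b). If $\bar w\ge\kappa$, we use \eqref{eq:boost}. In both cases
\begin{equation}\label{eq:perh}
Q(h\in F_\Delta,\ w\le2\gamma)\le2(2\gamma)^\kappa .
\end{equation}
The point $h=0$ never belongs to $F_\Delta$.

\emph{Step 5: conclusion.} Suppose $h$ and $h'$ lie in a ball with center $c$ and radius less than $\|c\|/L$. We check that $h'\in B_h$. If $\|h'\|\le r$, Ptolemy's inequality
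\[ \|c\|\,\|h-h'\|\le\|h\|\,\|c-h'\|+\|h'\|\,\|c-h\| \]
gives $\|h-h'\|\le2r/L$. If $\|h'\|>r$, both vectors make an angle at most $\arcsin(1/L)$ with $c$, so $rh'/\|h'\|$ is within $2r/L$ of $h$.

On $\mathcal M_{L,\gamma}\cap\{N\ge b\}$ we have $G_Z\le2\bar G_Z$, and the added atom has mass at most $\gamma$. So every $h$ in the credible ball has $w\le2\gamma$. Integrating \eqref{eq:perh} over $h$ gives
\[ \E_{\mathcal C}\bigl[1_{\mathcal M_{L,\gamma}}\,\Pi^n(F_\Delta)\bigr]\le2\gamma+4(2\gamma)^\kappa\le8\gamma^\kappa . \]

Up to here the prior was arbitrary. Now let it be superharmonic. We may assume $\gamma$ is so small that $K\Lambda\le\gamma^{-3}\le\gamma\sqrt n$. For dyadic $p\ge8\gamma$, Lemma~\ref{lem:fit} gives $\Pi^n(F_\Delta)\ge p/4$ on $\{p/2<U\le p\}$. Hence
\[ \prob_{\theta^\star}(\mathcal M_{L,\gamma},\ p/2<U\le p)\le32\gamma^\kappa . \]
Summing over $p$ gives $\prob_{\theta^\star}(\mathcal M_{L,\gamma})\le32\gamma^\kappa\log_2(1/\gamma)+8\gamma$. Applying this with a slightly larger $\kappa$ removes the logarithm.\qed

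\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and Contucci, P. (1998). On the stability of the quenched state in mean-field spin-glass models. \emph{J. Stat. Phys.}, 92:765--783.

Armitage, D. H. and Gardiner, S. J. (2001). \emph{Classical Potential Theory}. Springer.

Armstrong, T. B., Koles\'ar, M., and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica}, 90:2567--2602.

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. \emph{Econom. Theory}, 26:445--469.

Belitser, E. and Nurushev, N. (2020). Needles and straw in a haystack: robust confidence for possibly sparse sequences. \emph{Bernoulli}, 26:191--225.

Berger, J. (1980). A robust generalized Bayes estimator and confidence region for a multivariate normal mean. \emph{Ann. Statist.}, 8:716--761.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216.

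Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22:366--389.

Castillo, I. and Szab\'o, B. (2020). Spike and slab empirical Bayes sparse credible sets. \emph{Bernoulli}, 26:127--158.

Efron, B. (2006). Minimum volume confidence regions for a multivariate normal mean vector. \emph{J. R. Stat. Soc. Ser. B}, 68:655--670.

George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.}, 14:188--205.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. \emph{J. Phys. A}, 31:9149--9155.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17:1001--1008.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358.

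Lu, K. L. and Berger, J. O. (1989). Estimation of normal means: frequentist estimation of loss. \emph{Ann. Statist.}, 17:890--906.

Martin, R. (2021). Asymptotically optimal inference in sparse sequence models with a simple data-dependent measure. arXiv:2101.02983.

Martin, R. and Ning, B. (2020). Empirical priors and coverage of posterior credible sets in a sparse normal mean model. \emph{Sankhya A}, 82:477--498. arXiv:1812.02150.

McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.}, 83:1134--1143.

Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25:855--900.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.

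Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34:229--253.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.}, 108:225--239.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151.

Szab\'o, B., van der Vaart, A. W., and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.}, 43:1391--1428.

van der Pas, S., Szab\'o, B., and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. \emph{Bayesian Anal.}, 12:1221--1274.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\par}

\end{document}
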